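# Decentralized Convex Finite-Sum Optimization: The Joint Complexity of Time, Communication and Computation on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a strongly convex sum of smooth convex components stored on a known, static, undirected network. Links and processors may have different speeds. Each component, each local function and the global objective has its own known smoothness constant. Given a deadline, a message budget for every link and an oracle budget for every component, all in expectation, we ask whether one method can meet all of them.

We answer with three explicit conditions. They are necessary, up to a universal constant, for black-box (linear-span) procedures in unrestricted dimension. They are sufficient up to a factor $\mathcal O(\log^5 m\,\log^2(2\kappa)\log(1/\epsilon))$, where $m$ is the number of nodes, $\kappa$ is the global condition number and $\epsilon$ is the relative accuracy. One of the conditions couples the resources: under a deadline, the finite-sum structure inside the nodes can raise the required communication by a polynomial factor.

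## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x)\triangleq\sum_{i=1}^m f_i(x),\qquad f_i(x)\triangleq\sum_{j=1}^n f_{i,j}(x),\tag{1}$$

where the components are smooth and convex and $f$ is strongly convex. The usual averaging factors are absorbed into the components. Node $i$ evaluates the gradients of its components through a local incremental first-order oracle (LIFO) and exchanges vectors with its neighbors.

Methods for (1) are compared by computation time, communication and LIFO calls. Scaman et al. (2017), Hendrikx et al. (2021) and Li et al. (2022) bounded these costs through local condition numbers and the spectral gap of the network. Ye et al. (2023) brought in the global condition number. Liu, Chen and Luo (2024) combined it with node-dependent sampling in their method CESAR. They observed that time and oracle calls then become separate resources, and they left a gap between their LIFO upper and lower bounds.

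These results summarize the network and the data by a few numbers. In a given system, some links are slow, others are metered, and the curvature is spread unevenly. This leads to a finer question.

> Can problem (1) be solved by time $T$, with $b_e$ messages on each link $e$ and $q_{i,j}$ calls to each component?

Optimal bounds for the separate resources do not answer it. A cheap route may be too slow, and a node that is contacted rarely may have to compute for a long time when it is contacted.

We answer the question up to polylogarithmic factors, for expected costs of black-box procedures with known network and smoothness constants.

- **Characterization.** A *work* condition, a *flow* condition and a *search* condition (Definition 2.4) are necessary (Theorem 4.1) and sufficient (Theorem 3.5) on every network.
- **Coupling.** The search condition does not follow from the other two. It makes the required communication depend on how each local function is split into components (Example 4.2).
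- **Optimal time.** We obtain a formula for the optimal running time with arbitrary link and processor speeds (Corollary 3.6). This time is compatible with a near-minimal number of calls to every component, which also closes the gap of Liu et al. (2024) up to logarithms.

Our algorithm is called MORSE, for multi-scale optimization with routed stochastic estimators.

## 2. Preliminaries and Related Work

We first define the model and the three conditions, and then discuss earlier work.

### 2.1. Preliminaries

Let $V=[m]$ with $m\ge2$. We write $x^*$ for the minimizer of $f$ and $f^*=f(x^*)$.

**Assumption 2.1.** Each $f_{i,j}$ is convex and $L_{i,j}$-smooth, each $f_i$ is $L_i$-smooth, and $f$ is $L$-smooth and $\mu$-strongly convex. All these constants are positive and known.

For $S\subseteq V$, let $f_S=\sum_{i\in S}f_i$ and $L_S=\sum_{i\in S}L_i$. Let $\bar L_i=\sum_jL_{i,j}$ and $\kappa=L/\mu$. We assume

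$$L_{i,j}\le L_i\le L,\qquad L_i\le\bar L_i,\qquad \mu\le L\le L_V .$$

This loses no generality for a nonempty class, because a smoothness constant that exceeds one of these upper bounds can be lowered without changing the class. In our normalization, the other condition numbers in the bounds for CESAR are $\bar\kappa=\sum_i\bar L_i/\mu$ and $\bar\kappa_{\max}=m\max_i\bar L_i/\mu$.

Let $D_g(u,x)=g(u)-g(x)-\langle\nabla g(x),u-x\rangle$. A convex $M$-smooth function satisfies $\|\nabla g(u)-\nabla g(x)\|^2\le2MD_g(u,x)$ (Nesterov, 2018, Theorem 2.1.5). Hence

$$\|\nabla g(u)-\nabla g(v)\|^2\le4M\big(D_g(u,x)+D_g(v,x)\big)\quad\text{for all }u,v,x.\tag{2}$$

**Assumption 2.2.** The network is a known connected undirected graph, possibly with parallel links. Link $e$ carries one vector at a time in each direction and takes time $\ell_e>0$ per vector. Node $i$ makes one LIFO call at a time and takes time $\tau_i>0$ per call.

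A *black-box procedure* gives each node a linear subspace as its memory, initially $\{0\}$. A node may query a component at a vector in its memory, or send such a vector over a link. On completion, the gradient joins the caller's memory, or the vector joins the receiver's. At the end, each node outputs a vector $\hat x_i$ from its memory.

Decisions may depend on a shared random seed and on all oracle answers obtained so far anywhere in the network. Planning and vector arithmetic are free. Our algorithm uses only the seed for coordination.

**Definition 2.3.** A *budget* $(T,b,q)$ consists of positive numbers $T$, $b_e$ and $q_{i,j}$. It is *$\epsilon$-achievable* if some black-box procedure satisfies the following on every instance of Assumption 2.1, in every dimension:

- its expected running time is at most $T$;
- it sends at most $b_e$ vectors over each link $e$ in expectation;
- it calls each $f_{i,j}$ at most $q_{i,j}$ times in expectation;
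- $\mathbb E f(\hat x_i)-f^*\le\epsilon(f(0)-f^*)$ for every node $i$.

For nonempty $A,B\subseteq V$ and $t>0$, define

$$s_{i,j}=\max\Big\{1,\sqrt{\tfrac{L_{i,j}}\mu}\Big\},\qquad s(A,B)=\max\Big\{1,\sqrt{\tfrac{\min\{L_A,L_B,L\}}{\mu}}\Big\},\qquad \pi_i(t)=\min\Big\{1,\frac{tL_i}{\tau_i\bar L_i}\Big\}.$$

A path ending at $v$ is *$t$-short* if its total link time plus $\tau_v$ is at most $t$. Let $\Phi_t(A,B)$ be the maximum value of a fractional flow from $A$ to $B$ on $t$-short paths, with capacity $b_e$ on link $e$. One-node paths are allowed, so this value may be infinite. It is nondecreasing in $t$, and nondecreasing and subadditive in $B$.

**Definition 2.4.** A budget is *admissible* if it satisfies the work condition

$$q_{i,j}\ge s_{i,j}\quad\text{and}\quad\tau_i\sum_{j=1}^ns_{i,j}\le T\qquad\text{for all }i,j,\tag{C1}$$

and if, for all nonempty $A,B\subseteq V$, with $s=s(A,B)$ and $t=T/s$, it satisfies the flow and search conditions

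$$\Phi_t(A,B)\ge s,\tag{C2}$$

$$\sum_{i\in B}\pi_i(t)\,\Phi_t(A,\{i\})\ge s.\tag{C3}$$

Informally, $A$ and $B$ must interact $s$ times, which leaves time $t$ for each interaction. The factor $\pi_i(t)$ is the chance that node $i$ finds the relevant components within that time. Each flow is computed separately with the full capacities.

### 2.2. Related Work

Table 1 compares our result with the closest methods when all links have one speed and all processors have one speed. Here $\gamma$ is the spectral gap and $\mathrm{hop}$ is the graph distance.

*Table 1. Upper bounds, omitting $\log(1/\epsilon)$ and other logarithmic factors.*

| Method | Computation steps | Communication rounds | LIFO calls |
|---|---|---|---|
| Mudag (Ye et al., 2023) | $n\sqrt\kappa$ | $\sqrt{\kappa/\gamma}$ | $mn\sqrt\kappa$ |
| CESAR (Liu et al., 2024) | $n+\sqrt{n\bar\kappa_{\max}/m}+\sqrt\kappa$ | $\sqrt{\kappa/\gamma}$ | $mn+\sqrt{mn\bar\kappa_{\max}}$ |
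| MORSE (Corollary 3.6) | $\max_i\sum_js_{i,j}+\sqrt\kappa$ | $\max_{A,B}s(A,B)\,\mathrm{hop}(A,B)$ | $\sum_{i,j}s_{i,j}$ |

Kovalev et al. (2026) and Yarmoshik and Klimenko (2026) show that spectral bounds in the global condition number need an extra logarithm. Even et al. (2021) study gossip with unequal delays. Tyurin and Richtárik (2024) obtain near-optimal times for decentralized stochastic optimization with unequal speeds, and Tyurin (2026) treats bandwidth constraints through minimum cuts. On a single machine, sums of square roots of smoothness constants appear in Allen-Zhu et al. (2016) and Jin et al. (2022). To our knowledge, the joint region of deadlines, link budgets and component budgets has not been determined.

We build on several known ideas.

- The optimization method uses the negative momentum of Katyusha (Allen-Zhu, 2017) and nested gradient differences (Zhou et al., 2018).
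- The routing uses ball growing (Awerbuch, 1985), the mixed metrics and partial hierarchies of Haeupler, Hershkowitz and Zuzic (2021), and the passage from prices to loads by duality (Räcke, 2008).
- The lower bound splits a quadratic chain between two sets (Arjevani and Shamir, 2015; Scaman et al., 2017), takes direct sums (Woodworth and Srebro, 2016), and hides progress at random (Arjevani et al., 2023).

The aim of optimality on every network follows Haeupler, Wajc and Zuzic (2021).

## 3. The Algorithm and Main Results

This section describes MORSE and shows that it meets every admissible budget up to polylogarithmic factors.

### 3.1. The Algorithm

A randomized map $\mathcal G(u,v)$ is a *$\lambda$-estimator* if it has mean $\nabla f(u)-\nabla f(v)$ and

$$\mathbb E\|\mathcal G(u,v)-\mathbb E\mathcal G(u,v)\|^2\le\lambda\big(D_f(u,x)+D_f(v,x)\big)\quad\text{for all }u,v,x.\tag{3}$$

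MORSE calls accurate estimators rarely and noisy ones often. Let $H$ be the least positive integer with $4^H\ge48(H+1)^2\kappa$, and set

$$\alpha=\frac1{4(H+1)},\qquad\lambda_k=\frac{\alpha^2\mu4^k}{3},\qquad\Sigma=\sum_{k=0}^H2^k,\qquad\theta=\frac1{1+\alpha\Sigma}.$$

Then $H=\mathcal O(\log(2\kappa))$ and $L\le\lambda_H<4L$.

An epoch has $2^H$ iterations. For $k=0,\dots,H$, divide them into $2^k$ consecutive blocks of equal length, called level-$k$ blocks. Let $\bar y^k_\nu$ and $\bar z^k_\nu$ be the averages of $y$ and $z$ over the level-$k$ block before the one containing $\nu$. In the first block, both equal $y_0$.

**Algorithm 1 (one epoch of MORSE).** The input is $y_0=z_0$. Compute $\nabla f(y_0)$. For $\nu=1,\dots,2^H$:

1. Set $x_\nu=\theta\big(z_{\nu-1}+\alpha\sum_{k=0}^H2^k\bar y_\nu^k\big)$.
2. Set $u^k_\nu=\bar y^k_\nu$ for $k<H$, and $u^H_\nu=x_\nu$.
3. For each $k\ge1$ such that $\nu$ starts a level-$k$ block, replace $\delta^k$ by a fresh draw of a $\lambda_k$-estimator at $(u^k_\nu,u^{k-1}_\nu)$.
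4. Set $g_\nu=\nabla f(y_0)+\sum_{k=1}^H\delta^k$.
5. Set $z_\nu=\Sigma^{-1}\big(\sum_{k=0}^H2^k\bar z^k_\nu-g_\nu/(\alpha\mu)\big)$.
6. Set $y_\nu=x_\nu+\theta(z_\nu-z_{\nu-1})$.

The output is $y_{\rm out}=2^{-H}\sum_{\nu=1}^{2^H} y_\nu$.

One node, the root, performs these updates. The estimator calls run one after another.

### 3.2. The Complexity Analysis

We first build the estimators, then prove convergence, and finally add up the costs.

#### 3.2.1. The Cost of One Estimate

Fix an admissible budget and a nonzero vector of link prices $w_e\ge0$. Each message on $e$ costs $w_e$. Prices are an intermediate device, and duality removes them later. Let $W=\sum_ew_eb_e$ and $J=\lceil\log_2m\rceil+1$.

A *scale* is an integer $r\ge0$ with $4^r\le\kappa$. At scale $r$, write

$$s=2^r,\qquad t=T/s,\qquad\lambda=\mu s^2,\qquad\rho_h=\frac{4W}{2^hs}\quad(0\le h<J).$$

Let $\mathsf d_h$ be the shortest-path metric with link lengths $w_e/\rho_h+\ell_e/t$.

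**Lemma 3.1.** *At each scale, $V$ can be split into at most $2J$ classes with the following property. Each class has successively finer partitions $\mathcal P_0,\dots,\mathcal P_{J-1}$. The parts of $\mathcal P_h$ have $\mathsf d_h$-diameter at most $8J^2$ and pairwise $\mathsf d_h$-distance at least $4$.*

For $r\ge1$, let $\Lambda_i=L_i/\pi_i(t)$. This is the effective smoothness of node $i$ when it must answer within time $t$. For nonempty $S\subseteq V$ and for components, define

$$p(S)=\min\Big\{1,\frac{\max\{L_S,\max_{i\in S}\Lambda_i\}}\lambda\Big\},\qquad p(i,j)=\min\Big\{1,\frac{L_{i,j}}\lambda\Big\}.$$

For $r=0$, set all these probabilities to one. Always set $p(\emptyset)=0$.

**Lemma 3.2.** *At each scale there is a set $X_r\subseteq V$, with $X_0=\emptyset$ and $L_{X_r}\le9J^2\lambda$, such that:*

*(a) $\tau_i\le t$ for all $i\notin X_r$;*

*(b) $V\setminus X_r$ has $\mathsf d_0$-diameter at most $16J^2+2$;*

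*(c) $\sum_{C\in\mathcal P_h}p(C\setminus X_r)\le2^h$ for every class and every $h<J$.*

Let $U_r=V\setminus(X_0\cup\dots\cup X_r)$. Choose the root in the last nonempty $U_r$.

For $S\subseteq U_r$, we define a random vector $\mathcal B_r(S)$. Let $\mathcal P_J$ be the partition of a class into singletons. Form a forest whose vertices at depth $h\le J$ are the nonempty sets $C\cap S$ with $C\in\mathcal P_h$, over all classes. The children of $\{i\}$ at depth $J+1$ are its components.

Activate each depth-zero vertex $C$ with probability $p(C)$. Activate each child $C$ of an active vertex $C^+$ with probability $p(C)/p(C^+)$. All draws are independent. Then set

$$\mathcal B_r(S)=\sum_{(i,j)\text{ active}}\frac{\nabla f_{i,j}(u)-\nabla f_{i,j}(v)}{p(i,j)}.$$

Nodes outside $U_r$ are reached occasionally through slower scales. Let $S_a=U_a\setminus U_{a+1}$ for $a<r$, and let $S_r=U_r$. With independent $\zeta_a\sim\mathrm{Bernoulli}(4^{a-r})$, define

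$$\mathcal G_r(u,v)=\sum_{a=0}^r4^{r-a}\zeta_a\,\mathcal B_a(S_a).\tag{4}$$

**Theorem 3.3.** *The map $\mathcal G_r$ is a $256J^2\mu4^r$-estimator, and $\mathcal G_0$ is exact. The root can evaluate $\mathcal G_r$ in expected time $\mathcal O(J^3T/2^r)$, at expected price $\mathcal O(J^4W/2^r)$, and with $\mathcal O(s_{i,j}/2^r)$ expected calls to each $f_{i,j}$.*

#### 3.2.2. Convergence Analysis

We use the Lyapunov function

$$\Psi(y,z)=f(y)-f^*+\frac\mu2\|z-x^*\|^2 .$$

Each level contributes one telescoping sum of $\Psi$. The losses from different levels therefore add, whereas in a recursive method they would multiply.

**Theorem 3.4.** *Under Assumption 2.1, Algorithm 1 satisfies*

$$\mathbb Ef(y_{\rm out})-f^*\le\tfrac12\big(f(y_0)-f^*\big).$$

#### 3.2.3. Upper Complexity Bounds

**Theorem 3.5.** *Under Assumptions 2.1 and 2.2, let $(T,b,q)$ be admissible and let $\epsilon\in(0,1/2]$. Then $(\Gamma T,\Gamma b,\Gamma q)$ is $\epsilon$-achievable for*

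$$\Gamma=\mathcal O\big(\log^5m\,\log^2(2\kappa)\log(1/\epsilon)\big).$$

*The constant is universal. The schedule of messages and calls depends on the shared seed but not on the oracle answers.*

Let $\mathrm{dist}$ be the shortest-path distance for the link times $\ell_e$, and define

$$T^\star=\max\Big\{\max_i\tau_i\sum_js_{i,j},\ \ \max_{A,B}\,s(A,B)\min_{u\in A,\,v\in B}\big(\mathrm{dist}(u,v)+\tau_v\big)\Big\}.$$

**Corollary 3.6.** *In the setting of Theorem 3.5, MORSE reaches relative accuracy $\epsilon$ in expected time $\Gamma T^\star$, with at most $\Gamma s_{i,j}$ expected calls to each component. Every black-box procedure with relative accuracy $1/8$ has worst-case expected time at least $T^\star/576$. With uniform speeds, the three bounds in the last row of Table 1 hold simultaneously.*

Cauchy–Schwarz gives

$$\sum_js_{i,j}\le n+\sqrt{n\bar\kappa_{\max}/m},\qquad\sum_{i,j}s_{i,j}\le mn+\sqrt{mn\bar\kappa}.$$

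The usual Chebyshev argument bounds the hop diameter by $\mathcal O(\gamma^{-1/2}\log m)$. So, up to polylogarithmic factors, MORSE keeps the time and round bounds of CESAR and replaces $\bar\kappa_{\max}$ by $\bar\kappa$ in the LIFO bound.

The gain in time can also be polynomial. Take the path $1,\dots,m$ with unit times, $n=1$ and $L_i=L/i^3$. If two sets are at distance $a\ge1$, one of them avoids $\{1,\dots,a\}$ and has total smoothness at most $L/a^2$. Hence $T^\star=\mathcal O(m+\sqrt\kappa)$, while the bound by the diameter is $m\sqrt\kappa$.

## 4. The Lower Bounds and Discussion

The converse holds for the given network and the given constants.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, if $(T,b,q)$ is $1/8$-achievable, then $(576T,576b,576q)$ is admissible.*

The component budgets occur only in the inequalities $q_{i,j}\ge s_{i,j}$. Up to logarithms, saving oracle calls therefore never conflicts with a deadline or a link budget.

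Local computation time does interact with communication. If all $\pi_i(t)$ equal one, then (C3) follows from (C2) by subadditivity. The next example shows that it can otherwise be polynomially stronger.

**Example 4.2.** Take a hub $0$ and $M\ge81$ leaves, with $n=M$ and $\mu=\tau_i=1$. Let $L=L_0=L_{0,1}=M$, and let all other smoothness constants equal one. Join each leaf to the hub by a fast link of time $1$ and a slow link of time $M^{3/4}$. The slow links have arbitrarily large budgets.

For $3M\le T\le M^{5/4}$, the least admissible total budget of the fast links is $\Theta(M^2/T)$. Conditions (C1) and (C2) alone would allow $3M^{7/4}/T$.

The reason is that a leaf cannot scan its components in the time available for one interaction. Many leaves must search in parallel, and each must first receive the current point over a fast link.

Our results have three limits. The lower bound concerns linear-span procedures in unrestricted dimension. It is proved at constant accuracy, so $\log(1/\epsilon)$ is part of the remaining gap. Finally, all budgets hold in expectation, including over a random choice of the root.

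## 5. Conclusion

We have characterized, up to polylogarithmic factors, the expected time, link usage and oracle usage that black-box procedures can achieve together on a known undirected network. Natural next questions are to reduce the logarithmic gap, to enforce link budgets with high probability, and to treat directed or changing networks.

## Appendix Outline

Appendix A analyzes the estimators. Appendix B proves convergence and the upper bounds. Appendix C proves the lower bound and verifies Example 4.2.

## A. The Proofs in Section 3.2.1

### A.1. The Proof of Lemma 3.1

Start with the set of all unassigned nodes as a single part. For $h=0,\dots,J-1$, carve each current part as follows.

While its remainder $R$ is nonempty, pick $v\in R$ and let $R_a=\{u\in R:\mathsf d_h(u,v)\le4a\}$. Take the least integer $a\ge0$ with $|R_{a+1}|\le(1+1/J)|R_a|$. Since $(1+1/J)^{J^2}\ge2^J>m$, we have $a\le J^2$. Make $R_a$ a new part, drop $R_{a+1}\setminus R_a$, and remove $R_{a+1}$ from $R$.

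The new parts have diameter at most $8J^2$. Parts carved from the same old part are more than $4$ apart. Parts carved from different old parts are separated by induction, because $\mathsf d_h\ge\mathsf d_{h-1}$.

At least a fraction $(1+1/J)^{-J}\ge1/\mathrm e$ of the nodes survives all stages. The survivors form one class, and we restrict the partitions to them. Repeat with the dropped nodes. Since $(1-1/\mathrm e)^{2J}<1/m$, at most $2J$ classes arise. ∎

### A.2. The Proof of Lemma 3.2

We first show that separated sets cannot all receive large short flows.

**Lemma A.1.** *Let $\mathcal C$ be a family of nonempty sets at pairwise $\mathsf d_h$-distance at least $4$. For each $C\in\mathcal C$, let $A_C$ be a nonempty set at distance at least $2$ from $C$. Then*

$$\sum_{C\in\mathcal C}\Phi_t(A_C,C)\le2^{h-1}s.$$

*Proof.* Let $\phi_C(v)=\min\{2,\mathsf d_h(v,C)\}$. For a link $e=uv$, set

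$$c_C(e)=\big(|\phi_C(u)-\phi_C(v)|-\ell_e/t\big)_+\le w_e/\rho_h .$$

Along a $t$-short path from $A_C$ to $C$, these values sum to at least $2-1=1$. Hence $\Phi_t(A_C,C)\le\sum_eb_ec_C(e)$.

Each node is at distance less than $2$ from at most one member of $\mathcal C$. So for each link, at most two values $c_C(e)$ are nonzero. The total is at most $2W/\rho_h=2^{h-1}s$. ∎

*Proof of Lemma 3.2.* First let $r=0$. Claim (a) follows from (C1). Condition (C2) gives $\Phi_T(A,B)\ge1$ for all nonempty $A,B$. By Lemma A.1, any two nodes are therefore at $\mathsf d_0$-distance less than $2$, and $|\mathcal P_h|\le\max\{1,2^{h-1}\}$. This proves (b) and (c).

Now let $r\ge1$. Call $S$ *heavy* if $L_S\ge\lambda$, and *light* otherwise. Heavy sets $A,B$ satisfy $s(A,B)\ge s$. By monotonicity, (C2) and (C3) hold for them with the present $s$ and $t$.

If $\mathcal M$ is an inclusion-minimal family of disjoint sets with heavy union, then

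$$\sum_{C\in\mathcal M}\min\{1,L_C/\lambda\}\le2.\tag{5}$$

Indeed, either $\mathcal M$ has one member, or all its members are light and their total smoothness is less than $2\lambda$.

We build $X_r$ by discarding nodes. The set $B=\{i:\tau_i>t\}$ is light, since otherwise $\Phi_t(B,B)=0$ would contradict (C2). Discarding it gives (a). Next, process each class and each $h$ separately, always using the original partition $\mathcal P_h$.

**Case 1: $\mathcal P_h$ cannot be split into two families with heavy unions.** If some part is heavy, the union of the others is light, and we discard that union. Otherwise, the class has total smoothness less than $3\lambda$, and we discard all of it. At most one part remains, so (c) holds. A remaining part is heavy.

**Case 2: $\mathcal P_h$ splits into families $\mathcal F,\mathcal F'$ with heavy unions.** For each part $C$, let $A_C$ be the union of the family not containing $C$, and let $\varphi_C=\Phi_t(A_C,C)$. Discard

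- every part $C$ with $\varphi_C<\frac s2\min\{1,L_C/\lambda\}$;
- every node $i\in C$ with $\varphi_C<\frac s2\min\{1,\Lambda_i/\lambda\}$.

Then $p(C\setminus X_r)\le2\varphi_C/s$, and Lemma A.1 gives (c).

We claim that each rule discards a light set from each family. By symmetry, consider $\mathcal F$ and let $A=\bigcup\mathcal F'$. If the discarded parts had a heavy union, a minimal such family $\mathcal M$ would satisfy

$$\Phi_t\Big(A,\bigcup\mathcal M\Big)\le\sum_{C\in\mathcal M}\varphi_C<s$$

by (5). This contradicts (C2).

If the nodes discarded by the second rule formed a heavy set, take a minimal heavy subset $B$. Using $\pi_i(t)\Lambda_i=L_i$, $\pi_i(t)\le1$ and (5), we get

$$\sum_{i\in B}\pi_i(t)\Phi_t(A,\{i\})<\frac s2\sum_{i\in B}\min\{1,L_i/\lambda\}\le s.$$

This contradicts (C3), and the claim follows.

Each of the at most $2J^2$ partitions thus contributes less than $4\lambda$. Hence $L_{X_r}\le9J^2\lambda$.

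Finally, Lemma A.1 and (C2) show that any two heavy sets are at $\mathsf d_0$-distance less than $2$. So only Case 1 occurs for $h=0$. The undiscarded nodes lie in heavy parts of diameter at most $8J^2$, and any two of these parts are within distance $2$. This proves (b). ∎

### A.3. The Proof of Theorem 3.3

Fix $u,v,x$. For a set or a component $C$, write

$$\Delta_C=\nabla f_C(u)-\nabla f_C(v),\qquad\mathcal E_C=D_{f_C}(u,x)+D_{f_C}(v,x).$$

The quantities $\mathcal E_C$ are nonnegative and additive. By (2), $\|\Delta_C\|^2\le4L_C\mathcal E_C$. We first analyze $\mathcal B_r(S)$ for nonempty $S\subseteq U_r$.

**Variance.** The probabilities do not increase down the forest, so each vertex $C$ is active with probability $p(C)$. Let $Z_h$ be the sum of $\Delta_C/p(C)$ over the active vertices at depth $h$, and let $Z_{-1}=\Delta_S$. This is a martingale ending in $\mathcal B_r(S)$. With $p(C^+)=1$ at depth zero, independence gives

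$$\mathbb E\|Z_h-Z_{h-1}\|^2=\sum_{C\text{ at depth }h}\Big(\frac1{p(C)}-\frac1{p(C^+)}\Big)\|\Delta_C\|^2 .$$

A term vanishes if $p(C)=1$. Otherwise $p(C)\ge L_C/\lambda$, and the term is at most $4\lambda\mathcal E_C$. So $\mathcal B_r(S)$ has mean $\Delta_S$ and variance at most $4(J+2)\lambda\mathcal E_S$.

**Communication.** Choose a representative node in each set of the forest. Join the root to each active depth-zero representative by a shortest $\mathsf d_0$-path. The root lies in $U_r$, so Lemma 3.2(b) applies to these paths. For $0\le h<J$, join each active representative at depth $h+1$ to its parent's representative by a shortest $\mathsf d_h$-path.

A path chosen in the metric $\mathsf d_h$ has price $\mathcal O(J^2\rho_h)$ and link time $\mathcal O(J^2t)$. In each class, the expected number of active vertices at depth $h\le J$ is at most $2^h$. For $h<J$ this follows from Lemma 3.2(c), and for $h=J$ from $m\le2^J$. Summing over depths and classes, the union of the paths has expected price $\mathcal O(J^4W/s)$. It connects the root to every active node within link time $\mathcal O(J^3t)$.

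In this union, take a tree of shortest-time paths from the root to the active nodes. Send $u$ and $v$ down the tree, let the active nodes compute, and then add their contributions on the way back. Each tree link carries three vectors. The communication takes time $\mathcal O(J^3t)$.

**Computation.** Condition on the active nodes, and let $Y_i$ count the active components of an active node $i$. We claim that $\mathbb EY_i\le t/\tau_i$.

We always have $p(i,j)\le s_{i,j}/s$. If $p(\{i\})=1$, the claim follows from (C1). Otherwise $p(\{i\})=\Lambda_i/\lambda$, and

$$\mathbb EY_i\le\frac{\bar L_i}{\Lambda_i}=\frac{\bar L_i\pi_i(t)}{L_i}\le\frac t{\tau_i}.$$

Each $Y_i$ is a sum of independent Bernoulli variables, and $\tau_i\le t$. Therefore

$$\mathbb E\exp(\tau_iY_i/t)\le\exp(2\tau_i\mathbb EY_i/t)\le\mathrm e^2 .$$

Jensen's inequality gives $\mathbb E\max_i\tau_iY_i\le(2+\ln m)t$. Each active component is called twice. The expected computation time is thus $\mathcal O(Jt)$, and the unconditional expected number of calls to $f_{i,j}$ is at most $2s_{i,j}/s$.

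**Combining the scales.** The sets $S_a$ partition $V$, so (4) is unbiased. For $a<r$, Lemma 3.2 gives $L_{S_a}\le L_{V\setminus U_{a+1}}\le48J^2\mu4^a$. The variance of term $a$ is therefore at most

$$4^{r-a}\,\mathbb E\|\mathcal B_a(S_a)\|^2\le\big(4(J+2)+192J^2\big)\mu4^r\mathcal E_{S_a}\le256J^2\mu4^r\mathcal E_{S_a}.$$

The variance of term $r$ obeys the same final bound. The terms are independent, so (3) follows.

We evaluate $\mathcal B_a$ only when $\zeta_a=1$. Its cost bounds are proportional to $2^{-a}$, and $\sum_{a\le r}4^{a-r}2^{-a}\le2^{1-r}$. This gives the stated costs. ∎

## B. The Proofs in Sections 3.2.2 and 3.2.3

### B.1. The Proof of Theorem 3.4

Fix $\nu$ and omit it from the subscripts. Note that $\bar z^H=z_{\nu-1}$. Steps 1 and 6 give

$$z-x^*=(x-x^*)+\alpha\sum_{k=0}^H2^k(x-\bar y^k)+\theta^{-1}(y-x).$$

Take the inner product with $\nabla f(x)$. Use convexity on the first term, the definition of $D_f$ on the second, and smoothness on the third. The multiples of $f(x)$ cancel because $\theta^{-1}=1+\alpha\Sigma$. We obtain

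$$\langle\nabla f(x),z-x^*\rangle\ge f(y)-f^*+\alpha\sum_{k=0}^H2^k\big[f(y)-f(\bar y^k)+D_f(\bar y^k,x)\big]-\frac{L\theta}2\|z-\bar z^H\|^2.\tag{6}$$

Step 5 says that $g=\alpha\mu\sum_k2^k(\bar z^k-z)$. Hence

$$\langle g,z-x^*\rangle=\frac{\alpha\mu}2\sum_{k=0}^H2^k\big[\|\bar z^k-x^*\|^2-\|z-x^*\|^2-\|z-\bar z^k\|^2\big].\tag{7}$$

Let $\xi^k=\delta^k-\nabla f(u^k)+\nabla f(u^{k-1})$. Since $u^0=y_0$ and $u^H=x$, we have $g=\nabla f(x)+\sum_{k\ge1}\xi^k$.

The vectors $u^k$, $u^{k-1}$ and $\bar z^k$ are constant on the current level-$k$ block, and they are determined before $\delta^k$ is drawn. Thus $\mathbb E\langle\xi^k,\bar z^k-x^*\rangle=0$.

By (3), the conditional variance of $\xi^k$ is at most $\lambda_k\inf_{x'}[D_f(u^k,x')+D_f(u^{k-1},x')]$. On every sample path, the infimum is at most its value at the current $x$, even though $x$ may depend on $\xi^k$. Young's inequality and $\lambda_k/(\alpha\mu2^k)=\alpha2^k/3$ now give

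$$-\mathbb E\langle\xi^k,z-x^*\rangle\le\frac{\alpha\mu2^k}4\mathbb E\|z-\bar z^k\|^2+\frac{\alpha2^k}3\mathbb E\big[D_f(u^k,x)+D_f(u^{k-1},x)\big].\tag{8}$$

Sum (8) over $k\ge1$. We have $D_f(u^H,x)=0$, and each $D_f(\bar y^k,x)$ receives a coefficient of at most $\alpha(2^k+2^{k+1})/3=\alpha2^k$. The Bregman terms of (6) absorb these terms. Also,

$$\frac{L\theta}2\le\frac{\lambda_H}{2\alpha2^H}=\frac{\alpha\mu2^H}6 .$$

So the negative terms $\|z-\bar z^k\|^2$ in (7) absorb the corresponding terms from (6) and (8). What remains is

$$\mathbb Ef(y_\nu)-f^*\le\alpha\sum_{k=0}^H2^k\,\mathbb E\big[\Psi(\bar y^k_\nu,\bar z^k_\nu)-\Psi(y_\nu,z_\nu)\big].\tag{9}$$

Average (9) over $\nu$. For a fixed $k$, the resulting weight $2^{k-H}$ is the reciprocal of the block length. In every block after the first, convexity bounds $\Psi(\bar y^k,\bar z^k)$ by the average of $\Psi$ over the preceding block. Since $\Psi\ge0$, the sum for level $k$ telescopes to at most $\Psi(y_0,y_0)\le2(f(y_0)-f^*)$.

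There are $H+1$ levels, and $2\alpha(H+1)=1/2$. Convexity of $f$ completes the proof. ∎

### B.2. The Proof of Theorem 3.5

First fix the prices $w$. Let $r(k)$ be the largest $r\ge1$ with $256J^2\mu4^r\le\lambda_k$, or zero if there is none. Since $\lambda_k<4L$, this is a scale. By Theorem 3.3, $\mathcal G_{r(k)}$ is a $\lambda_k$-estimator. Maximality gives $2^{k-r(k)}=\mathcal O(JH)$.

An epoch calls this estimator $2^k$ times. It computes $\nabla f(y_0)$ on the tree of $\mathcal B_0(V)$. By Theorem 3.3, the epoch has expected time $\mathcal O(J^4H^2T)$ and expected price $\mathcal O(J^5H^2W)$. It makes $\mathcal O(JH^2s_{i,j})$ expected calls to $f_{i,j}$.

Run $\lceil\log_2(1/\epsilon)\rceil$ epochs from zero, and broadcast the result on the same tree. This is a black-box procedure, and Theorem 3.4 gives the required accuracy. For some $\Gamma$ of the stated order, independent of $w$, it meets the budgets $\Gamma T$ and $\Gamma q$ and has expected price at most $\Gamma W/2$.

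It remains to control all links together. The vector of expected link loads of this procedure does not depend on the instance. Let $\mathcal K$ be the convex hull of these vectors over all $w$. Every point of $\mathcal K$ is realized by choosing $w$ at random, and doing so preserves the bounds on accuracy, time and calls.

Suppose that $\mathcal K$ misses the open convex set $\{a:a_e<\Gamma b_e\text{ for all }e\}$. Separation gives a nonzero $w\ge0$ with $\langle w,a\rangle\ge\Gamma\langle w,b\rangle$ for all $a\in\mathcal K$. The procedure built for this $w$ has price at most half of that positive value, a contradiction. ∎

### B.3. The Proof of Corollary 3.6

Conditions (C1) and (C2) force $T\ge T^\star$. Conversely, for $T=T^\star$, every pair $A,B$ has a $T/s(A,B)$-short path. Taking $q_{i,j}=s_{i,j}$ and sufficiently large $b$ then gives an admissible budget, so Theorem 3.5 applies.

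A procedure with expected time at most $T$ meets the budgets $b_e=2T/\ell_e$ and $q_{i,j}=T/\tau_i$. The lower bound therefore follows from Theorem 4.1.

For the last claim, let $P$ and $R$ be the computation and round bounds of MORSE in Table 1. Run it with $\tau_i=1/P$ and $\ell_e=1/R$, so that $T^\star\le2$. Its computation and communication phases do not overlap. It thus uses $\mathcal O(\Gamma P)$ computation steps and $\mathcal O(\Gamma R)$ rounds in expectation. ∎

## C. The Proofs in Section 4

### C.1. The Proof of Theorem 4.1

Fix a procedure that achieves $(T,b,q)$ with accuracy $1/8$. All flows below use the capacities $b$. A node *knows* a coordinate if that coordinate is nonzero in some vector of its memory.

**The chain.** For an integer $K\ge0$, define on $\mathbb R^{K+1}$

$$\psi_k(x)=2\mu K^2(x_k-x_{k+1})^2,\qquad F_K(x)=\frac\mu2\|x\|^2-x_1+\sum_{k=1}^K\psi_k(x).$$

Constant vectors show that $\min F_K\le-1/(2\mu(K+1))$. If $K\ge1$ and $x_{K+1}=0$, Cauchy–Schwarz gives $F_K(x)\ge-x_1+2\mu Kx_1^2\ge-1/(8\mu K)$. Hence, for every $K\ge0$,

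$$x_{K+1}=0\quad\Longrightarrow\quad F_K(x)-\min F_K\ge\tfrac12\big(F_K(0)-\min F_K\big).\tag{10}$$

Suppose that $f=F_K$. By (10) and Markov's inequality, a given node outputs a vector with nonzero last coordinate with probability at least $3/4$. So with probability at least $1/2$, it knows that coordinate by time $4T$.

If $K\le s/6$ and $0\le c_k\le c$, then

$$\sum_kc_k\psi_k\ \text{ is convex and }\ \tfrac49c\mu s^2\text{-smooth},\tag{11}$$

because the Laplacian of a path has norm at most $4$.

In every instance below, component $(i,j)$ receives the fraction $L_iL_{i,j}/(L_V\bar L_i)$ of the term $\frac\mu2\|x\|^2$. This uses at most a fraction $1/\kappa$ of each constant $L_{i,j}$, $L_i$ and $L$. Terms $\psi_k$ will occur only when $\kappa\ge36$, and they will use at most $4/9$ of each constant. All the instances therefore satisfy Assumption 2.1.

**Step 1: the work condition.** Fix a node $i$ and a nonempty set $S\subseteq[n]$. For each $j\in S$, create a separate block of coordinates carrying $F_{K_j}$, where $K_j=\lfloor s_{i,j}/6\rfloor$. Rescale its linear term so that its initial gap is $K_j+1$. This preserves (10).

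Give the linear term and all terms $\psi_k$ of block $j$ to component $(i,j)$. The blocks are orthogonal and $L_{i,j}\le L_i\le L$, so (11) gives the required smoothness.

The largest known index in block $j$ grows only through calls to $f_{i,j}$, and by at most one per call. Let $Z_j$ indicate that the output of node $1$ has a nonzero last coordinate in block $j$. This event requires $K_j+1$ calls. By (10) and the accuracy guarantee,

$$\mathbb E\sum_{j\in S}Z_j(K_j+1)\ge\frac34\sum_{j\in S}(K_j+1)\ge\frac18\sum_{j\in S}s_{i,j}.$$

Taking $S=\{j\}$ and $S=[n]$ gives

$$s_{i,j}\le8q_{i,j},\qquad\tau_i\sum_js_{i,j}\le8T.\tag{12}$$

**Step 2: pairs with $s(A,B)<12$.** Pick $u\in A$ and $v\in B$. Let $f=F_0$, with the linear term at $v$. With probability at least $1/2$, node $u$ knows the only coordinate by time $4T$. This requires a call at $v$, followed by messages along a path from $v$ to $u$.

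Reverse that path and take expectations. This gives $\Phi_{4T}(\{u\},\{v\})\ge1/2$. Moreover, $\tau_v\bar L_v/L_v\le\tau_vn\le8T$ by (12), so $\pi_v(8T)=1$. After the budget is multiplied by $576$, both (C2) and (C3) hold for this pair.

**Step 3: the instance for $s=s(A,B)\ge12$.** Let $K=\lfloor s/6\rfloor$ and $f=F_K$, and place the linear term anywhere. Share the odd terms $\psi_k$ among the nodes of $A$, and the even terms among the nodes of $B$, in proportion to $L_i$.

At each node $i$, greedily form disjoint groups of components whose constants sum to a value in $[L_i,2L_i)$. The leftover total is less than $L_i$. The number $N_i$ of groups therefore satisfies $N_i\ge\max\{1,\bar L_i/(3L_i)\}$.

For each term $\psi_k$ shared by node $i$, choose a group $G_{k,i}$ uniformly and independently. Split the node's share among that group in proportion to $L_{i,j}$. The coefficient of any $\psi_k$ is at most $L_i/(\mu s^2)$ in $f_i$ and at most $L_{i,j}/(\mu s^2)$ in $f_{i,j}$. Also $\mu s^2\le L$. By (11), the instance is valid. From now on, probabilities include the choice of the groups.

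**Step 4: the flow condition.** For $0\le k\le K$, let $t_k$ be the first time at which any node knows coordinate $k+1$, or infinity if this never happens. Coordinates become known in order. For $k\ge1$, a finite $t_k$ is the end of a call, at a point with $x_k\ne0$, to a component that holds a share of $\psi_k$.

We use the following tracing fact.

> If $k$ is even and node $i$ knows coordinate $k$ at a time $\sigma<t_k$, then consecutive messages traversed a path from $A$ to $i$ during $[t_{k-1},\sigma]$.

To see this, consider how $i$ first learned the coordinate. If it arrived in a message, move to the sender and repeat. The learning times strictly decrease, so we reach a node that learned it from its own call. That call was at a point with $x_k=x_{k+1}=0$. The node must therefore hold a share of $\psi_{k-1}$, so it lies in $A$.

Set $t=32T/K$. Call $k\ge1$ *fast* if $t_k<\infty$ and $t_k-t_{k-1}\le t$. With probability at least $1/2$ we have $t_K\le4T$, and then at most $K/8$ indices are not fast. At least $K/4$ indices are even, so

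$$\sum_{k\text{ even}}\mathbb P(k\text{ is fast})\ge K/16.\tag{13}$$

For each fast even $k$, apply the tracing fact at the start of a call that reveals coordinate $k+1$ at time $t_k$. This gives a $t$-short path from $A$ to $B$. Its messages are sent during $[t_{k-1},t_k)$, so different indices use different messages. The expected multiset of these paths is a flow within the capacities $b$. Hence

$$\Phi_t(A,B)\ge K/16.\tag{14}$$

**Step 5: the search condition.** Fix an even $k$ and a node $i\in B$. An *attempt* is a call by $i$ that starts before $t_k$, ends by $t_{k-1}+t$, and is made at a point with $x_k\ne0$. Attempts cannot start before $t_{k-1}$, so there are at most $t/\tau_i$ of them.

Let $I_{k,i}$ be the event that there is an attempt. Let $E_{k,i}$ be the event that some attempt queries a component of $G_{k,i}$.

On $I_{k,i}$, the tracing fact gives a $t$-short path from $A$ to $i$ whose messages are sent during $[t_{k-1},t_k)$. As in Step 4,

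$$\sum_{k\text{ even}}\mathbb P(I_{k,i})\le\Phi_t(A,\{i\}).\tag{15}$$

Now fix the seed and all groups other than $G_{k,i}$. Consider the reference run on the instance in which node $i$'s share of $\psi_k$ is deleted. This instance is still valid, and the run does not depend on $G_{k,i}$.

In either run, a call by $i$ that precedes an attempt is itself an attempt or is made at a point with $x_k=x_{k+1}=0$. At such a point, $\psi_k$ contributes nothing to the answer. This has two consequences:

- If the reference run has an attempt, the two runs agree until its first attempt starts, so $I_{k,i}$ holds.
- If $E_{k,i}$ holds, the two runs agree until the first attempt in $G_{k,i}$ starts. So $G_{k,i}$ is one of the at most $t/\tau_i$ groups queried by attempts in the reference run.

Since $G_{k,i}$ is uniform over $N_i$ groups,

$$\mathbb P(E_{k,i})\le\min\Big\{1,\frac t{\tau_iN_i}\Big\}\mathbb P(I_{k,i})\le3\pi_i(t)\,\mathbb P(I_{k,i}).$$

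If an even $k$ is fast, then $E_{k,i}$ holds for some $i\in B$. Combining this with (13) and (15) gives

$$\sum_{i\in B}\pi_i(t)\Phi_t(A,\{i\})\ge K/48.\tag{16}$$

Finally, $K\ge s/12$, so $t\le384T/s$. Flow values scale linearly with the capacities, and $\Phi_t$ and $\pi_i(t)$ are nondecreasing in $t$. Therefore (14) and (16) give (C2) and (C3) for the budget multiplied by $576$. Condition (C1) follows from (12). ∎

### C.2. The Verification of Example 4.2

Take $A=\{0\}$ and let $B$ be the set of leaves. Then $s=\sqrt M$ and $t=T/\sqrt M\le M^{3/4}$, so no $t$-short path uses a slow link. Each leaf has $\pi_i(t)=t/M$. Condition (C3) therefore forces the fast budgets to sum to at least $M^2/T$.

For the upper bounds, give each fast link the budget $\beta$ and take $q_{i,j}=s_{i,j}$. Condition (C1) holds because $T\ge3M$. Consider any pair $A,B$.

If $s\le T/(3M^{3/4})$, the slow links satisfy both (C2) and (C3). Otherwise $s>1$, and each of $A$ and $B$ contains the hub or at least $s^2$ leaves. Since $t\ge3$, the fast links give $\Phi_t(A,B)\ge s^2\beta$. So (C2) holds for $\beta=3M^{3/4}/T$.

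Now take $\beta=3M/T$ and consider (C3) in the same case. If $0\in B$, then $\pi_0(t)=1$, and the hub's term is at least $s^2\beta\ge s$. Otherwise, the sum is at least $s^2\beta\min\{1,T/(sM)\}\ge s$. A total fast budget of $3M^2/T$ is therefore admissible. ∎
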